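# On When Approximating Distributions with Tractable Models Is as Hard as Exact Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

One route to approximate inference is to replace a distribution by a nearby tractable model and query that model exactly. Leland and Choi showed that finding such a model is $\mathsf{NP}$-hard. Approximate inference is itself $\mathsf{NP}$-hard, so a basic question remains: *does it cost anything extra to require that the approximate answers be the exact answers of a single model?* We show that it can cost the whole gap between polynomial time and $\#\mathsf P$. Our target is the uniform distribution on $n\times n$ permutation matrices, whose marginals, with or without soft evidence, can be approximated in randomized polynomial time. We prove that soft-evidence inference is $\#\mathsf P$-hard in *every* family of distributions that overestimates no probability of this target by more than a factor $2^{n^{0.99}}$. In particular, the permanent stays $\#\mathsf P$-hard when each coefficient is replaced by an arbitrary number in $[1,2]$. Ordinary marginals of the same distributions are $\mathsf{W[1]}$-hard. Both reductions are randomized, and both extend to bounded Neyman $\chi^2$-divergence. For total variation distance and both directions of KL-divergence, we prove that every polynomial-time reduction using the approximator as a black box can be simulated with an $\mathsf{NP}$ oracle. Such reductions therefore cannot raise the known $\mathsf{NP}$-hardness to $\#\mathsf P$-hardness for these measures, unless the polynomial hierarchy collapses.

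## 1 Introduction

Exact and approximate inference have different complexities. Computing marginals exactly is $\#\mathsf P$-hard [1, 2]. Approximating them within a factor $1+\epsilon$ needs only randomness and an $\mathsf{NP}$ oracle [3, 4], and for important models such as matchings it needs no oracle at all [5].

Tractable probabilistic models, such as probabilistic circuits [6], suggest a third approach: approximate the *distribution* once, then answer every query exactly. Leland and Choi [7] studied this approach and proved that constructing a model with tractable marginals and small $f$-divergence from a given target is $\mathsf{NP}$-hard. Li et al. [8] proved a similar statement in their study of Born machines. These reductions hide a satisfiability instance in one marginal of the target, so they apply to any method of approximate inference. They leave open that approximate modeling succeeds whenever approximate inference does.

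We therefore ask: *is exact inference in an approximate model as easy as approximate inference, or as hard as exact inference?* At first sight, $\#\mathsf P$-hardness seems out of reach. An approximator may change every probability adversarially, which appears to erase the low-order digits that make counting hard.

We find that the answer depends on how strongly the divergence penalizes *overestimation*. We prove three results.

1. For the uniform distribution on permutations, answering soft-evidence queries is $\#\mathsf P$-hard under randomized reductions in every approximator with bounded relative error, Neyman $\chi^2$-divergence, or Rényi divergence of order above 1 (Theorem 3.1). For these measures and queries, a tractable approximate model exists if and only if a tractable exact model does.
2. If the model only has to answer ordinary marginals, the same approximators are $\mathsf{W[1]}$-hard under randomized reductions (Theorem 4.1).
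3. For every divergence tabulated in [7] and every small constant error, we determine exactly what polynomial-time algorithms can decide with black-box access to arbitrary approximators. The answer is either $\mathsf{BPP}^{\#\mathsf P}$ or $\mathsf{BPP}^{\mathsf{NP}}$. Total variation and KL-divergence fall in the second case (Theorem 5.2).

The first two results concern a fixed target for which approximate inference is easy. Under standard assumptions they rule out the *existence* of compact approximators, however much time is spent finding them.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. Logarithms are binary. For an $r\times m$ matrix $Z$ with $r\le m$, let
$$\operatorname{per}(Z)=\sum_{\tau}\prod_{i=1}^r Z_{i,\tau(i)},$$
where $\tau$ ranges over injections $[r]\to[m]$. A *pinning* $T$ is an injection from a subset of the rows to the columns, and $|T|$ is the size of that subset. We write $\operatorname{per}(Z;T)$ for the same sum restricted to injections extending $T$.

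### 2.1 Tractable Queries

**Definition 2.1 (Marginals and soft evidence).** Let $Q$ be a distribution over Boolean variables $X_1,\dots,X_N$. A *soft-evidence query* specifies nonnegative rationals $\lambda_i(0),\lambda_i(1)$ and asks for $\mathbb E_Q\prod_i\lambda_i(X_i)$. A *marginal query* is the case where all these numbers are 0 or 1. Each query includes a precision $b$ in unary and must be answered within $2^{-b}$. A class of queries is *tractable* for a class of models if one algorithm answers them in time polynomial in the sizes of the model and the query.

Soft evidence, also called virtual evidence, is tractable for any model that can evaluate its network polynomial or generating polynomial. This includes smooth decomposable circuits with arbitrary weights, sums of squares of structured circuits, probabilistic generating circuits, and determinantal point processes [9]. Some distributions have tractable marginals but hard soft evidence [10], so we treat the two cases separately.

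### 2.2 Steep and Mild Divergences

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let
$$D_f(P\Vert Q)=\sum_{\mathbf x}Q(\mathbf x)\,f\big(P(\mathbf x)/Q(\mathbf x)\big).$$
Here $P$ is the target, $Q$ is positive wherever $P$ is, and $f(0)$ is defined as a limit. The growth of $f$ near zero is the penalty for overestimating a probability.

**Definition 2.2 (Steep and mild).** We call $f$ *steep* if $f(2^{-u})\ge 2^{u^c}$ for some $c\in(0,1]$ and all large $u$. We call $f$ *mild* if $f(2^{-u})\le u^C$ for some $C$ and all large $u$.

Every divergence tabulated in [7] is steep or mild (Appendix A.1).

### 2.3 Flat Distributions over Permutations

Let $U_n$ be the uniform distribution on permutation matrices in $\{0,1\}^{n\times n}$. Its support is defined by a polynomial-size CNF. A soft-evidence query to $U_n$ equals $\operatorname{per}(Z)/n!$, where
$$Z_{ij}=\lambda_{ij}(1)\prod_{j'\ne j}\lambda_{ij'}(0)\ge0 .$$
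By the theorem of Jerrum, Sinclair and Vigoda [5], all these queries have a fully polynomial randomized approximation scheme.

Our hardness results need only one property of the approximator.

**Definition 2.3 (Flatness).** For $0<\gamma<1/2$, a distribution $Q$ on $\{0,1\}^{n\times n}$ is *$\gamma$-flat* if
$$Q\big\{\mathbf x:\ Q(\mathbf x)>2^{n^{1-\gamma}}U_n(\mathbf x)\big\}\le 2^{-n^\gamma}.$$
A family $(Q_n)$ is *flat* if, for some fixed $\gamma$, it is $\gamma$-flat for all large $n$.

**Proposition 2.4 (Approximators are flat).** A family $(Q_n)$ is flat if one of the following holds for all large $n$, with fixed $\beta>0$, $\alpha>1$ and steep $f$:

- $Q_n\le 2^{n^{1-\beta}}U_n$ pointwise;
- the Rényi divergence $\frac1{\alpha-1}\log\mathbb E_{Q_n}[(Q_n/U_n)^{\alpha-1}]$ is at most $n^{1-\beta}$;
- $D_f(U_n\Vert Q_n)\le \mathrm{poly}(n)$.

The proof is Markov's inequality (Appendix A.2.1). The first condition includes the relative approximators of marginals considered in [7].

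## 3 Soft Evidence is #P-hard in Every Flat Approximator

The permanent is known to remain hard when an algorithm errs on a small fraction of the *inputs* [11]. Here every *coefficient* may be wrong. Fujii [12] and Bouland et al. [13] used error-detecting codes to preserve hardness of quantum output probabilities under stochastic noise. We also protect a counting instance against noise, but we must first show that an arbitrary approximator behaves like noise at all.

**Theorem 3.1 (Hardness of soft evidence).** For every flat family $(Q_n)$, answering soft-evidence queries to $(Q_n)$ is $\#\mathsf P$-hard under randomized polynomial-time Turing reductions.

The proof has three steps. We first show that on a small random submatrix, the error of $Q$ is a combination of pinnings whose coefficients decay geometrically with their size. We then build counting instances in which a small pinning causes only local damage. Finally, we use secret sharing so that local damage only multiplies the answer by a scalar.

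### 3.1 From Adversarial Error to Local Faults

We use the following martingale convexity inequality of Ricard and Xu [14]. For $1<p\le2$ and a real martingale $Y_0,\dots,Y_L$,
$$(p-1)\sum_{a=1}^L\|Y_a-Y_{a-1}\|_p^2\le\|Y_L\|_p^2. \tag{1}$$

**Proposition 3.2 (Flat models compute noisy permanents).** Fix $\gamma$. Let $r\le m\le h$ with $h$ sufficiently large, let $n=\lceil h^{16/\gamma}\rceil$, and let $Q$ be $\gamma$-flat. A random choice of $r$ rows and $m$ columns determines real numbers $c_T$, with $c_\emptyset=1$, such that:

**(a)** With probability at least $0.9$, $\sum_{|T|=d}|c_T|\le h^{-d}$ for all $d\ge1$.

**(b)** For every $r\times m$ matrix $Z$ of Gaussian integers of modulus at most 2,
$$F(Z)=\sum_Tc_T\operatorname{per}(Z;T)$$
can be computed within $2^{-h}$ in time $\mathrm{poly}(h)$ using soft-evidence queries to $Q$. If $Z$ is a 0/1 matrix, one marginal query suffices.

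*Proof.* Let $Q'$ be $Q$ conditioned on $Q(\mathbf x)\le2^{n^{1-\gamma}}U_n(\mathbf x)$. It is a distribution over permutations $\sigma$, within total variation distance $2^{-n^\gamma}$ of $Q$.

Put $L=\lfloor n^{1-\gamma/2}/h\rfloor$ and $K=4n^{1-\gamma}$, so that $K/L\le8h^{-7}$. Let $w$ be the density of $(\sigma(1),\dots,\sigma(rL))$ under $Q'$, relative to the uniform distribution on $[n]^{rL}$. For $t\le n/2$, a uniform $t$-tuple has distinct entries with probability at least $e^{-t^2/n}$. Hence
$$w\le 2\cdot2^{n^{1-\gamma}}e^{n^{1-\gamma}}\le2^K .$$
Since $\mathbb Ew=1$, we get $\|w\|_p\le2$ for $p=1+1/K$.

Split the coordinates into groups $G_1,\dots,G_r$ of size $L$. Let $E_i$ be the operator that averages over the coordinates in $G_i$. Let $E_{i,a}$ average over $G_i\setminus\{a\}$, and put $\Delta_{i,a}=E_{i,a}-E_i$.

For any function $Y$, consider the martingale that starts with the coordinates outside $G_i$ and reveals those of $G_i$ one at a time. Applying $E_{i,a}$ to its increment at coordinate $a$ gives $\Delta_{i,a}Y$. Averaging contracts norms, so (1) yields
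$$\frac1L\sum_{a\in G_i}\|\Delta_{i,a}Y\|_p^2\le\frac KL\|Y\|_p^2. \tag{2}$$

Choose rows $a_i\in G_i$ independently and uniformly. The density of $(\sigma(a_1),\dots,\sigma(a_r))$ has the Hoeffding decomposition
$$\prod_iE_{i,a_i}w=\sum_{I\subseteq[r]}w_I,\qquad w_I=\prod_{i\in I}\Delta_{i,a_i}\prod_{i\notin I}E_i\,w .$$
Here $w_\emptyset=1$, and $w_I$ depends only on the coordinates $a_i$ with $i\in I$. Applying (2) once for each $i\in I$ gives $\mathbb E\|w_I\|_1\le2(K/L)^{|I|/2}$.

Choose the columns by a uniform injection $\pi:[m]\to[n]$. For a pinning $T$ with domain $I$, set $c_T=w_I(\pi\circ T)$. The tuple $\pi\circ T$ has density at most 2 relative to the uniform distribution, and there are at most $h^{2d}$ pinnings of size $d$. Thus
$$\mathbb E\sum_{|T|=d}|c_T|\le4h^{2d}(8h^{-7})^{d/2}\le4(3h^{-3/2})^d .$$
By Markov's inequality, (a) fails with probability at most $\sum_{d\ge1}4(3h^{-1/2})^d\le0.1$.

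For (b), define an $n\times n$ matrix $z$ as follows. Set $z_{a_i,\pi(j)}=Z_{ij}$, set the other entries of the chosen rows to 0, and set all remaining rows to 1. With $0^0=1$, the decomposition gives
$$n^r\,\mathbb E_{Q'}\prod_{u,v}z_{uv}^{X_{uv}}=F(Z).$$
Replacing $Q'$ by $Q$ changes the left side by at most $n^h2^{h^2+1-n^\gamma}\le2^{-h-1}$.

If $Z$ is a 0/1 matrix, the expectation under $Q$ is a marginal. Otherwise write $Z=\sum_{k=0}^3\mathrm i^kZ_k$ with nonnegative integer matrices $Z_k$, and replace $Z$ by $\sum_kt^kZ_k$. The expectation becomes a polynomial in $t$ of degree at most $3h^2$. Its values at $t=0,\dots,3h^2$ are soft-evidence queries. Interpolating to $t=\mathrm i$ requires only $\mathrm{poly}(h)$ bits of precision. ∎

### 3.2 Counting Instances that Tolerate Faults

A pinning can destroy the cancellations on which a gadget relies, so we model its effect as an arbitrary fault.

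**Definition 3.3 (Networks and faults).** A *network* is a simple graph of maximum degree at most 4. Each vertex $v$ has a finite nonempty set of values, with a weight $\omega_v(y)$ for each value $y$. Each edge has a relation listing the allowed pairs of values. The *partition function* $\operatorname{val}(\mathcal N)$ is the sum of $\prod_v\omega_v(y_v)$ over all allowed assignments.

A *$d$-faulty sum* is obtained by deleting a set $D$ of at most $d$ vertices and taking the partition function of the rest, with each term multiplied by an extra factor. This factor has modulus at most 1 and depends only on the values of the remaining neighbors of $D$.

Let $\phi_1,\dots,\phi_M$ be functions of $k$ variables, each variable taking $q\ge2$ values. Assume that $|\phi_j|\le1$ and that $\phi_j$ involves between one and three variables. Assume also that $\phi_j$ is represented by a *hub*. This is a vertex with at most $q^2$ values, weights of modulus at most 2, and one relation for each of its variables, such that $\phi_j(\mathbf x)$ is the total weight of the hub values allowed by $\mathbf x$.

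The *grid network* of these functions has one $M\times M$ grid for each variable, with unit weights and equality on every edge. Hub $j$ is joined to the first vertex of row $j$ in the grid of each of its variables. The degrees are at most 4, and
$$\operatorname{val}(\mathcal N)=\sum_{\mathbf x}\prod_j\phi_j(\mathbf x).$$
The network is bipartite, because all neighbors of a hub occupy the same position in their grids.

**Proposition 3.4 (Faults stay local).** Every $d$-faulty sum of a grid network has modulus at most $q^k(2q^5)^d$. If $d<M$, it equals
$$\sum_{\mathbf x}u(\mathbf x)\prod_{j\notin A}\phi_j(\mathbf x),$$
where $|A|\le d$ and $|u|\le(2q^5)^d$. Moreover, $u$ and the functions $\phi_j$ with $j\in A$ together involve at most $4d$ variables.

*Proof.* Put $j$ in $A$ if hub $j$ is deleted or row $j$ of some grid contains a deleted vertex. Then $|A|\le d$. A hub outside $A$ is attached only to intact rows and has no deleted neighbor. Summing it out gives $\phi_j$, evaluated on the values of those rows.

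Deleting a vertex creates at most three new components. The grids therefore split into at most $k+3d$ components, each of which takes a single value. The surviving hubs in $A$ contribute total absolute weight at most $(2q^2)^d$. This proves the first bound.

If $d<M$, every grid has an intact row and an intact column. All intact rows of grid $i$ then lie in one component, whose value we call $x_i$. Sum over the at most $3d$ other components and the surviving hubs in $A$, including the extra factor. This gives $u(\mathbf x)$ with the stated bound. It depends on $x_i$ only if grid $i$ contains a deleted vertex or is attached to a hub in $A$. There are at most $d+3d$ such grids. ∎

We next turn Boolean networks into permanents, using a cancellation gadget in the spirit of Valiant's [1].

**Proposition 3.5 (Pinnings are faults).** Let $\mathcal N$ be a network on $V$ Boolean vertices, with $\omega_v(0)=1$ and $\omega_v(1)\in\{1,-2\}$, whose relations are equalities and implications. One can construct in polynomial time a matrix $Z$ with $4V$ rows and $8V$ columns, whose entries are Gaussian integers of modulus at most 2, such that:

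- $\operatorname{per}(Z)=24^V\operatorname{val}(\mathcal N)$;
- if $|T|=d$, then $\operatorname{per}(Z;T)$ is $24^V2^{16d}$ times a $d$-faulty sum.

*Proof.* For each forbidden pair $\{(v,y),(v',y')\}$, create a column owned by both members. Each $(v,y)$ occurs in at most one forbidden pair per incident edge. Add private columns so that it owns exactly four, and pad with zero columns to reach $8V$.

Give $v$ four rows, indexed by $k=0,\dots,3$. Row $k$ has entry 1 in the columns of $(v,0)$, entry $\mathrm i^k$ in the columns of $(v,1)$, and 0 elsewhere. Within these four rows, multiply one column of $(v,1)$ by $-\omega_v(1)$.

Associate a formal variable with each column. Let $S_0$ be the sum of the variables of $(v,0)$, and let $S_1$ be the sum for $(v,1)$, including the multiplier. The total weight of matching the rows of $v$ to four given columns is the corresponding multilinear coefficient of
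$$\prod_{k=0}^3(S_0+\mathrm i^kS_1)=S_0^4-S_1^4 .$$
This is $24\,\omega_v(y)$ for the four columns of $(v,y)$, and zero for any other set. Two vertices compete for a column exactly when their values form a forbidden pair. This proves the first claim.

For the second, let $D$ be the set of vertices with a pinned row. Their rows have at most $8^{4d}$ assignments of nonzero weight, each of modulus at most $2^{4d}$. Each assignment only forbids some values at neighbors of $D$, and all other gadgets behave as before. Summing over the injective assignments that extend $T$ gives the required extra factor. ∎

### 3.3 Recovering an Exact Count

We use the standard encoding of circuits by cubic polynomials [15], together with the additive secret sharing that protects circuits against probing attacks [16].

*Proof of Theorem 3.1.* By binary search, it suffices to find the sign of $\sum_{\mathbf x}(-1)^{\Psi(\mathbf x)}$ for a NAND circuit $\Psi$, given that this sum is nonzero. Introduce a variable $y_a$ for every input and gate, and a multiplier $\ell_g$ for every gate $g$, whose inputs we call $g',g''$. Over $\mathbb F_2$, let
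$$\psi=y_{\mathrm{out}}+\sum_g\ell_g\,(y_g+1+y_{g'}y_{g''}),$$
written in multilinear form. Summing over the multipliers enforces all gates, so $s=\mathbb E(-1)^\psi$ has the desired sign. If $\psi$ has $\kappa$ variables, then $|s|\ge2^{-\kappa}$.

Replace each variable of $\psi$ by the sum of $4\kappa+1$ fresh variables, its *shares*. The resulting polynomial $\psi'$ has degree at most 3, has $k=\kappa(4\kappa+1)$ variables, and satisfies $\mathbb E(-1)^{\psi'}=s$. It has no constant term, and its number $M$ of monomials satisfies $\kappa<M\le\mathrm{poly}(\kappa)$.

Let $\phi_j$ be $-1$ raised to the $j$th monomial. Represent it by a Boolean hub with weights $1$ and $-2$, whose value 1 implies that all variables of the monomial equal 1. The grid network then has partition function $2^ks$.

Consider a $d$-faulty sum with $d\le\kappa$. Since $\phi_j^2=1$, Proposition 3.4 expresses it as
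$$\sum_{\mathbf x}u'(\mathbf x)(-1)^{\psi'(\mathbf x)},$$
where $|u'|\le64^d$ and $u'$ depends on at most $4\kappa$ shares. Under uniform $\mathbf x$, these shares are jointly independent of the original variables, which determine $\psi'$. The faulty sum therefore equals $2^ks\cdot\mathbb Eu'$. For $d>\kappa$, its modulus is at most $2^k64^d$.

Let $Z$ be the matrix of Proposition 3.5. Apply Proposition 3.2 with a sufficiently large $h\ge\max\{8V,2^{25},\kappa+3\}$ of polynomial size. When (a) holds, the computed value $\widetilde F$ satisfies
$$\left|\frac{\widetilde F}{24^V2^k}-s\right|\le|s|\sum_{d=1}^{\kappa}8^{-d}+\sum_{d>\kappa}8^{-d}+2^{-h}<\frac{|s|}2 .$$
The real part of $\widetilde F$ thus has the sign of $s$ with probability at least $0.9$. Independent repetitions reduce the error as needed. ∎

**Corollary 3.6 (Approximate modeling is possible only if exact modeling is).** Under any condition of Proposition 2.4, $(U_n)$ has polynomial-size approximators with tractable soft evidence if and only if $\#\mathsf P\subseteq\mathsf{FP}/\mathrm{poly}$. In that case $(U_n)$ itself has such models.

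*Proof.* For one direction, amplify the reduction and fix its coins and the models as advice. For the other, polynomial-size circuits for the permanent answer all soft-evidence queries to $U_n$. ∎

Normalizing the coefficients of a polynomial gives a purely algebraic form of the theorem.

**Corollary 3.7 (Perturbed permanents).** Fix $\beta>0$. For any weights $w_n:S_n\to[0,1]$ with average at least $2^{-n^{1-\beta}}$, evaluating
$$\sum_{\sigma\in S_n} w_n(\sigma)\prod_iz_{i,\sigma(i)}$$
on nonnegative rational matrices, to a given number of bits, is $\#\mathsf P$-hard under randomized reductions.

In particular, every set containing a $2^{-n^{1-\beta}}$ fraction of all permutations has a hard generating polynomial.

Leland and Choi [7] asked which modeling conditions guarantee relative approximation of queries. Corollary 3.6 shows that, for models with tractable soft evidence, any condition guaranteeing this for all marginals is as hard to meet on $U_n$ as exact representation.

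## 4 Marginals are W[1]-hard in Every Flat Approximator

We now assume only tractable marginals, which is the full class of models considered in [7]. Such a model lets us evaluate $F$ only on 0/1 matrices, so all cancellations must come from combining several queries. We use Möbius inversion over set partitions, which also underlies the parameterized hardness of counting matchings and other subgraphs [17, 18]. What we need in addition is that these cancellations survive pinning.

**Theorem 4.1 (Hardness of marginals).** Let $(Q_n)$ be flat. Using marginal queries to $(Q_n)$, a randomized algorithm decides whether a $q$-vertex graph has a $k$-clique in time $2^{\mathrm{poly}(k)}q^{O(1)}$, where the exponent of $q$ is independent of $k$.

The following proposition replaces Proposition 3.5. Its number of queries is exponential in the number of network vertices, but independent of the number of values.

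**Proposition 4.2 (Networks from 0/1 permanents).** Let $\mathcal N$ be a bipartite network with $V$ vertices, none isolated, unit weights, and at most $q^2$ values per vertex. In time $2^{O(V)}q^{O(1)}$ one can construct $2^{O(V)}$ zero-one matrices $A$, all of one shape with $O(Vq^2)$ columns and at most as many rows, and rationals $\beta_A$ with $\sum_A|\beta_A|\le2^{O(V)}$, such that:

- $\sum_A\beta_A\operatorname{per}(A)=\operatorname{val}(\mathcal N)$;
- if $|T|=d$, then $\sum_A\beta_A\operatorname{per}(A;T)$ is $(Cq^8)^{2d}$ times a $2d$-faulty sum, for an absolute constant $C$.

*Proof.* We first express equality through distinctness. Consider between one and four labels and a partition $\Pi$ of their positions. Let $\mathrm{Eq}_\Pi$ indicate that the labels within each block are equal, and let $\mathrm{Dist}_\Pi$ indicate that they are distinct. With $\mu$ the Möbius function of the partition lattice,
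$$\mathrm{Dist}_\Pi=\sum_{\Pi'\le\Pi}\mu(\hat0,\Pi')\,\mathrm{Eq}_{\Pi'} .$$
Since $\mu(\hat0,\hat1)\neq0$, inversion gives
$$\mathbb 1[\text{all labels are equal}]=\sum_\Pi b_\Pi\,\mathrm{Dist}_\Pi,\qquad b_\Pi=\frac{\mu(\Pi,\hat1)}{\mu(\hat0,\hat1)}. \tag{3}$$
Let $C\ge1$ bound $\sum_\Pi|b_\Pi|$.

Create a *node* $(v,B,y)$ for every vertex $v$, nonempty set $B$ of its incident edges, and value $y$. Nodes of left vertices are rows, and nodes of right vertices are columns. Let $E$ be the number of network edges and $R\ge E$ the number of right nodes. Give each left node a private column. Add $R-E$ *filler* rows, each adjacent to all right nodes.

Choose a partition $\Pi_v$ of the edges at each vertex $v$. For an edge $e=vv'$, let $B\in\Pi_v$ and $B'\in\Pi_{v'}$ be the blocks containing $e$. Let $H_e$ be the set of entries joining $(v,B,y)$ to $(v',B',y')$, over all allowed pairs $(y,y')$. For a set $S$ of network edges, the matrix $A_{\Pi,S}$ has ones at the private entries, the filler entries, and the entries of $H_e$ for $e\in S$. Its coefficient is
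$$\frac{(-1)^{E-|S|}}{(R-E)!}\prod_vb_{\Pi_v}.$$

The fillers leave only $E$ right nodes free. Inclusion–exclusion over $S$ therefore keeps exactly the injections that use one entry from every $H_e$. Such an injection labels both ends of each network edge by an allowed pair, with distinct labels within each block. Every such labeling extends in $(R-E)!$ ways. Summing over the partitions with (3) proves the first claim.

Now fix $T$, and let $D$ be the set of at most $2d$ vertices whose nodes occur in $T$. A pin on an entry that is zero in all the matrices makes the sum vanish. Any other pin either prescribes blocks and labels at vertices of $D$, or requires a node of such a vertex to be unused by the labeling. If $d'$ fillers are pinned, the number of extensions becomes $(R-E-d')!$.

None of these conditions involves a partition or label outside $D$, so (3) still enforces equality at every other vertex. The partitions and labels at $D$ have total absolute weight at most $(Cq^8)^{2d}$. Summing over them leaves a function of the values of the neighbors of $D$, as required. ∎

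*Proof of Theorem 4.1.* Assume that $k\ge2$ and that the graph has an edge. Use $k$ variables ranging over its vertices. For each pair $i<j$, take $2k+1$ copies of the indicator that $x_i$ and $x_j$ are adjacent. Its hub has the ordered edges as values, with unit weights and the two projections as relations. The partition function $s$ of the grid network is the number of ordered $k$-cliques, and $V=\mathrm{poly}(k)$.

For $d\le k$, a $2d$-faulty sum retains a copy of every indicator. By Proposition 3.4, its modulus is at most $(2q^5)^{2d}s$. For $d>k$, its modulus is at most $q^k(2q^5)^{2d}\le q^d(2q^5)^{2d}$.

Apply Proposition 3.2 to all the matrices of Proposition 4.2, with one common choice of rows and columns. Take $h=\mathrm{poly}(k,q)$ large enough that $h\ge32C^2q^{27}$ and $2^{-h}\sum_A|\beta_A|\le1/7$. With probability at least $0.9$, the computed value of $\sum_A\beta_AF(A)$ differs from $s$ by at most
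$$\max\{s,1\}\sum_{d\ge1}8^{-d}+\frac17\le\frac27\max\{s,1\}.$$
Comparing it with $1/2$ decides whether $s=0$. ∎

The exponential time hypothesis rules out such running times for clique [19]. Under its nonuniform version, no flat family has polynomial-size models with tractable marginals. Thus, although each marginal of $U_n$ is easy to approximate, no compact tractable model has marginals that are all within a constant factor of the true ones.

## 5 Relationship between the Divergence and the Power of an Approximator

A mild divergence lets the model place an inverse-polynomial amount of mass on heavily overestimated points. We now show that this defeats every black-box reduction from $\#\mathsf P$, unless the polynomial hierarchy collapses. We let the reduction choose its own targets and ask for arbitrary expectations.

**Definition 5.1 (Approximator oracle).** A *target* is a Boolean circuit computing nonnegative integer weights $\hat P(\mathbf x)$, not all zero, with normalization $P$. An *$(f,\epsilon)$-oracle* fixes, for each target, a distribution $Q$ with $D_f(P\Vert Q)\le\epsilon$. Given a target, a circuit computing an integer-valued function $g$, and a precision $b$ in unary, it returns $\mathbb E_Qg$ within $2^{-b}$. On invalid queries it returns 0.

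Let $\mathcal A(f,\epsilon)$ be the class of languages for which some randomized polynomial-time machine is correct with probability at least $2/3$ with *every* $(f,\epsilon)$-oracle.

Marginal and soft-evidence queries are special cases, after clearing denominators.

**Theorem 5.2 (Power of approximators).** Fix $\epsilon>0$.

1. If $f$ is steep, then $\mathcal A(f,\epsilon)=\mathsf{BPP}^{\#\mathsf P}$.
2. If $f$ is mild, then $\mathcal A(f,\epsilon)\subseteq\mathsf{BPP}^{\mathsf{NP}}$. Equality holds whenever $D_f\le\epsilon$ forces total variation distance at most $1/5$.

To prove the second part, we construct a random valid oracle whose answers can be simulated. This follows the simulatable-adversary method from cryptography [20]. We use Stockmeyer's theorem [3, 4] in the following form. Given a circuit computing a rational function $v$, a randomized algorithm with an $\mathsf{NP}$ oracle estimates $\sum_{\mathbf x}v(\mathbf x)$ within $\tau\sum_{\mathbf x}|v(\mathbf x)|$. It runs in time polynomial in the circuit size and $1/\tau$, with exponentially small failure probability.

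We must hide this estimation error for every linear combination of the queries. We do so by adding Gaussian noise whose scale has spikes at all magnitudes. The spikes come from dividing by uniform random variables, as in priority sampling [21]. In this section, norms of functions use counting measure.

**Proposition 5.3 (Spikes dominate).** Let $K\ge6$ be even. Let $(u(\mathbf x))_{\mathbf x\in\{0,1\}^N}$ be $K$-wise independent and uniform on $\{j2^{-N}:j\in[2^N]\}$, and put $s=\hat P/u$. For every fixed real function $g$, with probability at least $1-(2N+2)2^{-K}$,
$$\|sg\|_1\le250KN\,\|sg\|_\infty .$$

The proof is in Appendix A.2.2.

*Proof of Theorem 5.2.* A $\#\mathsf P$ oracle can answer queries using $Q=P$. Together with Proposition 2.4 and Theorem 3.1, this proves the first part. In the second part, the inclusion of $\mathsf{BPP}^{\mathsf{NP}}$ follows from the reduction in [7, Theorem 3.4], which decides satisfiability by distinguishing a marginal equal to 0 from one that is at least $1/2$. It remains to prove the upper bound.

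Fix a machine and an input, and let $k$ be a sufficiently large polynomial bound on the running time. The number of queries, their lengths, $N$ and $b$ are then at most $k$, and all circuit values have modulus at most $2^k$. We may assume that no query is repeated. Invalid targets can be recognized with the $\mathsf{NP}$ oracle.

*The random oracle.* Independently for each target of length at most $k$, choose $s$ as in Proposition 5.3, using a random polynomial of degree less than $K$ over $\mathbb F_{2^N}$. Here $K$ is a sufficiently large even multiple of $k^2$. With independent standard Gaussians $\xi(\mathbf x)$ and a small $\rho=1/\mathrm{poly}(k)$, put
$$\hat Q(\mathbf x)=\hat P(\mathbf x)+\rho\,s(\mathbf x)\big(k+\xi(\mathbf x)\big),$$
and let $Q$ be its normalization.

We have $\mathbb E[1/u]\le N+1$. Hence, except with probability $2/(1000k)$, all $|\xi(\mathbf x)|\le k$ and $\|s\|_1\le1000k(k+1)\|\hat P\|_1$. Put $\nu=2000\rho k^2(k+1)$, which we take to be at most 1. Then $Q$ and $P$ have the same support, on which
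$$2^{-N-1}\le P/Q\le1+\nu .$$
In particular, $\|P-Q\|_1\le2\nu$. By convexity, on this range
$$f(t)\le2|t-1|\max\{0,f(2),f(2^{-N-1})\}.$$
Since $f$ is mild, $D_f(P\Vert Q)\le\nu\cdot\mathrm{poly}(k)$. We choose $\rho$ to make this at most $\epsilon$.

Let $\sigma=2^{-5k}$. Assign to each possible query $g$ the *observation* $a=\sum_{\mathbf x}g(\mathbf x)\hat Q(\mathbf x)+\sigma\zeta$, with its own independent standard Gaussian $\zeta$. Each target also has a separate observation $a_0$ for $g_0=1$. The oracle returns $a/a_0$, rounded to the nearest multiple of $2^{-b}$. This is a valid answer when the bounds above hold and both values of $\zeta$ have modulus at most $k$.

Correcting all invalid distributions and answers gives an $(f,\epsilon)$-oracle. The randomness of a target or query is fresh when the machine first uses it. So the machine meets a correction with probability at most $0.01$, and it suffices to simulate the uncorrected oracle.

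*The noise dominates the counting error.* Fix a target and $s$. For any fixed list $g_0,\dots,g_t$ with $t\le k$, the observations have a Gaussian law $\mathrm N(\mathbf m,G)$, where
$$m_i=\sum_{\mathbf x}(\hat P+\rho ks)\,g_i,\qquad G_{ij}=\rho^2\sum_{\mathbf x}s^2g_ig_j+\sigma^2\mathbb 1[i=j].$$
Write $g_\ell=\sum_i\ell_ig_i$. We claim that, except with probability $1/(1000k)$ over $s$, all such lists and all real vectors $\ell$ satisfy
$$\|(\hat P+\rho ks)\,g_\ell\|_1\le\mathrm{poly}(k)\sqrt{\ell^\top G\ell}. \tag{4}$$

There are $2^{O(k^2)}$ choices of a list and of a vector $\ell'$ whose entries are multiples of $2^{-10k}$ in $[-1,1]$. By a union bound, Proposition 5.3 holds for all the functions $g_{\ell'}$. Any unit vector $\ell$ has such a neighbor with $\|s(g_\ell-g_{\ell'})\|_1\le\sigma$. Therefore
$$\|sg_\ell\|_1\le\sigma+250KN\big(\|sg_\ell\|_2+\sigma\big).$$
Now (4) follows from $\hat P+\rho ks\le2s$ and $\sqrt{\ell^\top G\ell}\ge\max\{\sigma,\rho\|sg_\ell\|_2\}$.

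*Estimating the Gaussian.* Let $\tau$ be a sufficiently small constant times $k^{-2}$. Suppose we know a matrix $H\succeq G$, and put $W=H^{-1/2}$. Each entry of $WGW$ is a known term plus a sum over $\mathbf x$. Since $WGW\preceq I$, Cauchy–Schwarz shows that the absolute values in this sum add up to at most 1.

Stockmeyer's theorem therefore gives a symmetric estimate $B$ of $WGW$ within operator norm $\tau$. The matrix $H'=W^{-1}(B+\tau I)W^{-1}$ satisfies
$$G\preceq H'\preceq G+2\tau H .$$
Start from $H=2^{O(k)}I$ and iterate. Since $G\succeq\sigma^2I$, after $O(k)$ rounds we have $H\preceq(1+5\tau)G$.

Each row $\ell$ of $H^{-1/2}$ has $\ell^\top G\ell\le1$. By (4), Stockmeyer's theorem estimates $\ell^\top\mathbf m$ within any inverse polynomial. With probability at least $1-\tau$, we thus obtain $H$ and $\widetilde{\mathbf m}$ with
$$G\preceq H\preceq(1+5\tau)G,\qquad\|H^{-1/2}(\widetilde{\mathbf m}-\mathbf m)\|_2\le\tau. \tag{5}$$

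*Adaptive queries.* The simulator samples $s$ when a target first appears. For each new observation, it computes (5) afresh for that target's current list. It then samples the last coordinate of $\mathrm N(\widetilde{\mathbf m},H)$, conditioned on that target's earlier observations.

In the real experiment, the next observation has the corresponding conditional law under $\mathrm N(\mathbf m,G)$. This is because the query is determined by the machine's coins and the earlier observations. Centering and scaling each observation by its conditional law gives independent standard Gaussians. For the observation vector $\mathbf a$ of one target, their squares add up to $\|G^{-1/2}(\mathbf a-\mathbf m)\|_2^2$. There are at most $2k$ observations in total. So with probability at least $0.99$, this quantity stays below $200k$ for all targets and all steps.

At such a vector, (5) shows that the two Gaussian log-densities differ by $O(\tau k)$, since both their log-determinants and their quadratic forms do. The same holds after dropping the last coordinate, because marginals inherit (5). Each simulated conditional density is thus at least $e^{-O(\tau k)}$ times the real one. Over the whole run, the factor is $e^{-O(\tau k^2)}\ge0.99$.

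All covariance matrices above have eigenvalues between $2^{-O(k)}$ and $2^{O(k)}$, and each observation has conditional variance at least $\sigma^2$. Working with $\mathrm{poly}(k)$ bits therefore changes a rounded answer only with negligible probability.

Altogether, the simulated run is within total variation distance $0.1$ of a run with a random valid oracle. It is correct with probability above $0.56$, and repetition places the language in $\mathsf{BPP}^{\mathsf{NP}}$. ∎

By Toda's theorem [22], a black-box proof of $\#\mathsf P$-hardness for a mild divergence would collapse the polynomial hierarchy. In this sense, the $\mathsf{NP}$-hardness in [7] is optimal for total variation and KL-divergence.

The proof also shows an asymmetry between the two halves of a relative guarantee. The simulated models satisfy $Q\ge P/(1+\nu)$, so forbidding underestimation gives black-box reductions no power beyond $\mathsf{NP}$. Forbidding overestimation, even by a factor $2^{n^{0.99}}$, gives them $\#\mathsf P$.

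## 6 Conclusion and Discussions

We showed that approximate modeling can be much harder than approximate inference. For the uniform distribution on permutations, every approximator with bounded relative error or steep divergence has $\#\mathsf P$-hard soft-evidence queries and $\mathsf{W[1]}$-hard marginals, under randomized reductions. For mild divergences, black-box access to arbitrary approximators gives no more power than an $\mathsf{NP}$ oracle.

Several questions remain. We do not know whether ordinary marginals of every flat family are $\#\mathsf P$-hard, and our classification omits growth rates between mild and steep. Theorem 5.2 does not cover reductions that inspect the description of the model, and its simulator does not output a compact model. In particular, it remains open whether $U_n$ has tractable approximators in total variation or KL-divergence. Our results constrain what they could look like: under the assumptions above, they cannot be flat.

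## A Appendix

### A.1 Classification of Common $f$-divergences

The table covers the divergences listed in [7], for a sufficiently small constant $\epsilon>0$.

| Divergence | $f(2^{-u})$ as $u\to\infty$ | Type | $\mathcal A(f,\epsilon)$ |
|---|---|---|---|
| KL, total variation, Pearson's $\chi^2$, squared Hellinger, Vincze–Le Cam, Jensen–Shannon, Sason's | $O(1)$ | mild | $\mathsf{BPP}^{\mathsf{NP}}$ |
| $\alpha$-divergence, $\alpha>-1$ | $O(1)$ | mild | $\mathsf{BPP}^{\mathsf{NP}}$ |
| Reverse KL | $\Theta(u)$ | mild | $\mathsf{BPP}^{\mathsf{NP}}$ |
| $\alpha$-divergence, $\alpha<-1$ | $2^{\Theta(u)}$ | steep | $\mathsf{BPP}^{\#\mathsf P}$ |
| Neyman's $\chi^2$ | $2^u-1$ | steep | $\mathsf{BPP}^{\#\mathsf P}$ |

### A.2 Complete Proofs

#### A.2.1 Proof of Proposition 2.4

Let $\mathcal H$ be the set in Definition 2.3. For the first two conditions, choose $\gamma<\min\{\beta,1/2\}$. Under the first, $\mathcal H$ is empty. Under the second, Markov's inequality gives, for large $n$,
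$$Q_n(\mathcal H)\le2^{(\alpha-1)(n^{1-\beta}-n^{1-\gamma})}\le2^{-n^\gamma}.$$

For the third, subtract from $f$ a supporting line at 1. This leaves $D_f$ unchanged, makes $f$ nonnegative, and changes it by $O(1)$ on $[0,1]$. With $c$ from Definition 2.2 and $\gamma=c/4$, we obtain, for large $n$,
$$Q_n(\mathcal H)\le\frac{\mathrm{poly}(n)}{2^{n^{c(1-\gamma)}}-O(1)}\le2^{-n^\gamma}.\qquad∎$$

#### A.2.2 Proof of Proposition 5.3

If $\hat Pg=0$, there is nothing to prove. Otherwise scale $g$ so that $\|\hat Pg\|_1=1$, and put $M=\|sg\|_\infty\le2^N$. For $\theta>0$, let $Y_\theta$ be the number of points with $|s(\mathbf x)g(\mathbf x)|\ge\theta$. It is a sum of $K$-wise independent indicators, and $\mathbb EY_\theta\le1/\theta$.

For such a sum $Y$ and even $K\ge4$, Bellare and Rompel [23] showed that
$$\Pr\big[|Y-\mathbb EY|\ge t\big]\le8\left(\frac{K\,\mathbb EY+K^2}{t^2}\right)^{K/2}.$$
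Hence, except with probability $8\cdot8^{-K/2}\le2^{-K}$,
$$|Y_\theta-\mathbb EY_\theta|<\tfrac12\mathbb EY_\theta+8K .$$
By a union bound, we may assume this for $\theta_0=1/(20K)$ and for all $\theta=2^j$ with $-N\le j\le N$.

If some point has $|\hat Pg|\ge\theta_0$, then $M\ge\theta_0$, because $u\le1$. Otherwise, $\Pr[u\le a]\ge a-2^{-N}$ for $a\in[0,1]$ gives $\mathbb EY_{\theta_0}\ge20K-1$, and so $Y_{\theta_0}>0$. In both cases $20KM\ge1$.

For each $\theta=2^j\le M$ with $j\ge-N$, we then have
$$\theta Y_\theta\le\tfrac32+8KM\le38KM .$$
Points with $|sg|<2^{-N}$ contribute at most 1 to $\|sg\|_1$. Grouping the remaining points by powers of two gives
$$\|sg\|_1\le1+2(2N+1)\cdot38KM\le250KNM.\qquad∎$$
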